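\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{exa}[thm]{Example}

\title[Deciding Herbrand Formulae: A Short Proof]{Deciding Herbrand Formulae of Pure First-Order Logic without Skolemization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of Lampert's theorem on negation normal forms without $\vee$ in pure first-order logic (no names, free variables, function symbols or identity). These formulae can be decided without skolemization. The contradictory ones can be refuted with at most one application of the rule $A \dashv\vdash A\wedge A$, and with none if existential quantifiers may be distributed over $\wedge$. The proof rests on one observation: in a tableau for such a formula, the chains of premises leading to two complementary literals fork exactly once. The fork shows where to duplicate, and the order of the lines shows how to arrange the quantifiers. The resulting procedure tests polynomially many graphs for cycles. Lampert's own criteria for connected pairs of literals are derived from it.
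\end{abstract}

\maketitle

\section{Introduction}

\begin{defi}
A \emph{$\wedge$-NNF} is a sentence built from literals by means of $\wedge$, $\forall$ and $\exists$, without names, function symbols or identity. The prenex $\wedge$-NNFs are the \emph{Herbrand formulae} of pure first-order logic. A sentence is \emph{contradictory} if it has no model.
\end{defi}

The decidability of these formulae goes back to Herbrand \cite{Herbrand}. The textbook proof passes to the Skolem form and invokes the unification theorem for terms; cf.\ \cite{BGG}, section 8.2.2. Lampert \cite{Lampert} decides them within pure first-order logic, using the NNF-calculus recalled in section \ref{calculus}. He also bounds the use of its duplication rule $\wedge$I. The following theorem collects his Theorems 12.3, 8.2, 8.4 and 1.5, with a time bound added.

\begin{thm}\label{main}
Let $\phi$ be a $\wedge$-NNF.
\begin{enumerate}
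\item Whether $\phi$ is contradictory can be decided in polynomial time, without skolemization and without any terms other than variables.
\item If $\phi$ is contradictory, an explicit contradiction can be derived from it in the NNF-calculus with at most one application of $\wedge$I. If the rule $\exists$M is admitted, $\wedge$I is not needed.
\item $\phi$ is contradictory iff a contradictory formula can be obtained from it by deleting all but two occurrences of literals.
\end{enumerate}
\end{thm}

Disjunctions of $\wedge$-NNFs are then decided disjunct by disjunct.

The idea of the proof is as follows. A tableau for $\phi$ does not branch, and each line after the first has a single premise. If it closes, keep the two complementary literals and their ancestors, and discard the rest. What remains is a closed tableau in the shape of the letter Y, with at most twice as many lines as $\phi$ has symbols. Up to renaming there are finitely many candidates, so decidability is already evident. The stem of the Y consists of the quantifiers that are used once, and the fork is the one application of $\wedge$I.

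Unlike the textbook proof, this argument needs no Skolem normal form, no universe of terms and no unification theorem. Unlike Lampert's, it need not show that some sequence of transformations cannot be improved upon. In particular, the proof of Theorem \ref{main} does without his case analysis of $\exists$M and his enumeration of optimized prenexes. Its only substantial input is the completeness of tableaux, whose brief proof for this fragment is included.

The tools are known. Tableaux and their completeness proof are taken from Smullyan \cite{Smullyan}. Lampert already uses tableaux to reduce to two literals and to order quantifiers in his general completeness proof (\cite{Lampert}, Theorems 1.5 and 3.3), but he does not read the bound on $\wedge$I or his criteria off them. Replacing skolemization with an acyclicity condition is familiar from Bibel \cite{Bibel} and Miller \cite{Miller}; cf.\ also the proof nets for two-formula sequents in \cite{HHS}. For decidability in the absence of duplication, cf.\ Ketonen and Weyhrauch \cite{KW}. What I add is the observation that the single fork yields all of Theorem \ref{main} at once.

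Sections \ref{calculus} to \ref{scopes} set up the rules and the procedure, and section \ref{criterion} proves Theorem \ref{main}. Section \ref{optimization}, which is not needed for that proof, derives Lampert's particular criteria C1 and C2 (\cite{Lampert}, Theorem 11.1).

\section{NNF-Calculus}\label{calculus}

I keep formulae \emph{rectified}: no variable is bound twice. Universally bound variables are called \emph{$x$ variables}, and existentially bound ones \emph{$y$ variables}. Vacuous quantifiers are allowed.

Only the following part of the NNF-calculus is needed. Within any subformula, one may rename bound variables, reorder and regroup conjuncts, and apply these equivalences, where $Q$ is $\forall$ or $\exists$:
\begin{align*}
Qv\,(A\wedge B) &\dashv\vdash A\wedge Qv\,B \quad\text{if $v$ is not free in $A$}, \tag{PN}\\
\forall v\,(A\wedge B) &\dashv\vdash \forall v\,A\wedge\forall v\,B, \tag{PN9}\\
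A &\dashv\vdash A\wedge A. \tag{$\wedge$I}
\end{align*}
The rule $\forall$E deletes a quantifier $\forall x$ from a prenex form and replaces $x$ with a $y$ variable bound farther to the left. For this purpose, a new quantifier $\exists y_0$ may be put at the very front. Finally, there is an optional rule, also applicable to subformulae:
\[
\exists v\,(A\wedge B)\vdash \exists v\,A\wedge\exists v\,B. \tag{$\exists$M}
\]
All of these rules are sound, since $\neg$ occurs only in literals.

\begin{defi}
An \emph{explicit contradiction} is a Herbrand formula without $\forall$ that has some atom and its negation among its conjuncts.
\end{defi}

\section{Unification}\label{unification}

\begin{defi}
A \emph{pair} of a $\wedge$-NNF consists of two occurrences of literals $L_1=Fu_1\ldots u_r$ and $L_2=\neg Fv_1\ldots v_r$. The variables $u_i$ and $v_i$ \emph{face} each other. The \emph{classes} of the pair are those of the equivalence relation generated by facing.
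\end{defi}

\begin{defi}
The \emph{graph} of a pair has the variables of $L_1$ and $L_2$ as vertices. It has
\begin{enumerate}
\item a \emph{scope arrow} $u\to v$ if the quantifier of $v$ lies in the scope of that of $u$;
\item a \emph{class arrow} from each $y$ variable to each other member of its class.
\end{enumerate}
\end{defi}

Note that two $y$ variables in one class form a cycle.

\begin{thm}\label{unify}
If a $\wedge$-NNF has a pair whose graph is acyclic, then an explicit contradiction can be derived from it by PN followed by $\forall$E.
\end{thm}

\begin{proof}
Add the remaining variables of the formula to the graph, together with their scope arrows. This creates no cycle: the scope arrows form a strict partial order, so the new vertices could be skipped on any cycle. Hence all variables can be listed so that every arrow points to the right. As this order respects scopes, PN pulls the quantifiers to the front in this order.

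Now apply $\forall$E. If an $x$ variable shares a class with a $y$ variable, the latter is unique and is bound to its left; substitute it. Replace all other $x$ variables with $y_0$. Each class has become a single variable, so $L_2$ has become the negation of $L_1$.
\end{proof}

\section{Minimizing Scopes}\label{scopes}

A $\wedge$-NNF whose literals all have the same sign is satisfiable: make all atoms true, or all false. Any other $\wedge$-NNF can be brought, by PN and reordering of conjuncts, into the form
\begin{equation}\label{form}
\phi=Q_1z_1\ldots Q_nz_n\,(A\wedge B),
\end{equation}
where all literals of $A$ are unnegated and all literals of $B$ are negated. I allow $A$ and $B$ to contain quantifiers.

\begin{defi}
For $0\le k\le n$, the \emph{$k$-th split} of $\phi$ is
\[
\phi_k=Q_1z_1\ldots Q_kz_k\,\bigl(Q_{k+1}z_{k+1}\ldots Q_nz_n\,A\ \wedge\ Q_{k+1}z'_{k+1}\ldots Q_nz'_n\,B'\bigr),
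\]
where $B'$ is $B$ with $z_j$ replaced by a new variable $z'_j$ for each $j>k$.
\end{defi}

Thus $\phi_n=\phi$, and $\phi_{k-1}$ follows from $\phi_k$ by PN9 or $\exists$M and renaming.

\begin{algo}\label{algo}\hfill
\begin{enumerate}
\item If all literals have the same sign, return `satisfiable'.
\item Bring the formula into the form (\ref{form}) and generate $\phi_n,\ldots,\phi_0$.
\item If some pair of some $\phi_k$ has an acyclic graph, return `contradictory'; otherwise, return `satisfiable'.
\end{enumerate}
\end{algo}

\begin{exa}\label{example}
Let $\phi=\exists y_1\forall x_1\exists y_2(Fy_1x_1\wedge\neg Fy_1y_2)$. The graphs for $\phi_3$, $\phi_2$ and $\phi_0$ contain the cycles $x_1\rightleftarrows y_2$, $x_1\rightleftarrows y'_2$ and $y_1\rightleftarrows y'_1$, respectively. In
\[
\phi_1=\exists y_1(\forall x_1\exists y_2\,Fy_1x_1\wedge\forall x'_1\exists y'_2\,\neg Fy_1y'_2),
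\]
however, all arrows respect the order $y_1,y'_2,x_1$. So $\phi$ is contradictory.
\end{exa}

\section{sat-Criterion for $\phi$}\label{criterion}

Tableaux, and the parameters $p_0,p_1,\ldots$ they contain, serve only to justify Algorithm \ref{algo}. They occur neither in the algorithm nor in the derivations.

\begin{defi}
A \emph{tableau} for $\phi$ is a finite sequence of lines beginning with $\phi$. Each later line is obtained from one designated earlier line, its \emph{premise}, by one of three steps:
\begin{enumerate}
\item pass from a conjunction to one of its two conjuncts;
\item instantiate an outermost $\forall$ with any parameter;
\item instantiate an outermost $\exists$ with a parameter that no earlier step has used.
\end{enumerate}
It is \emph{closed} if some atom and its negation are both lines.
\end{defi}

\begin{thm}[Completeness of tableaux]\label{tableau}
Every contradictory $\wedge$-NNF has a closed tableau.
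\end{thm}

\begin{proof}
Extend the tableau in rounds. In round $i$, treat each line present at the start of the round: add both conjuncts of a conjunction, the instances of a universal line with $p_0,\ldots,p_i$, and an instance of an existential line with an unused parameter. Suppose the tableau never closes. Take the parameters as the domain, and let an atom be true iff it is ever a line. Then all lines that are literals are true. By induction on the number of logical symbols, so are all other lines, including the first.
\end{proof}

\begin{thm}\label{fork}
A formula $\phi$ of the form (\ref{form}) is contradictory iff some split $\phi_k$ has a pair whose graph is acyclic.
\end{thm}

\begin{proof}
Since $\phi$ implies each $\phi_k$, the condition is sufficient by Theorem \ref{unify}.

Conversely, take a closed tableau for $\phi$, and follow the premises back from its two complementary literals. This gives two chains of steps starting at $\phi$. Each instantiates $z_1,\ldots,z_n$ in turn. The first then enters $A$ and the second enters $B$. Since a line has only one premise, chains that have parted never meet again. Hence, for some $k\le n$, their common steps are exactly those that instantiate $z_1,\ldots,z_k$.

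The chains end in instances of a literal of $A$ and a literal of $B$. Let $L_1,L_2$ be the corresponding pair of $\phi_k$. Assign to each variable of $L_1$ the step that instantiates it on the first chain, and to each variable of $L_2$ the step that instantiates it on the second, reading $z'_j$ as $z_j$. By the choice of $k$, each variable receives just one step, and different variables receive different steps.

Every arrow now leads from an earlier step to a later one. For a scope arrow, this holds because a chain removes quantifiers from the outside in. For a class arrow $y\to v$, observe that facing variables are instantiated with the same parameter, as the chains end in complementary literals. So all members of the class of $y$ are instantiated with one parameter, and by (3) the step of $y$ is the first to use it. The graph is therefore acyclic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
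(1) Algorithm \ref{algo} is correct by Theorem \ref{fork}. For a formula of length $\ell$, it tests $O(\ell^3)$ graphs with $O(\ell)$ vertices each for cycles.

(2) Let $\phi$ be contradictory. Bring it into the form (\ref{form}), and take $k$, $L_1$ and $L_2$ from Theorem \ref{fork}. If $\exists$M is admitted, derive $\phi_k$ and apply Theorem \ref{unify}. Otherwise, apply $\wedge$I once to the subformula $Q_{k+1}z_{k+1}\ldots Q_nz_n(A\wedge B)$ and rectify. Take $L_1$ from the first copy and $L_2$ from the second. Up to renaming, this pair has the same graph as in $\phi_k$, so Theorem \ref{unify} applies again.

(3) Deleting a literal amounts to replacing it with `true'. This weakens a formula, and it preserves the equivalences that lead to (\ref{form}). If $\phi$ is contradictory, delete all literals except the two that give rise to $L_1$ and $L_2$. The graph of their pair in the $k$-th split is unchanged, so the result is contradictory by Theorem \ref{fork}.
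\end{proof}

\section{$\exists$M-Optimization}\label{optimization}

Algorithm \ref{algo} tries every split. Lampert instead selects a single split for each pair, by means of transformations that preserve satisfiability in both directions (\emph{sat-equivalences}). This section shows that his choice is correct.

Let $\psi$ be a $\wedge$-NNF with just two literals, which form a pair $L_1,L_2$. Up to the order of its conjuncts, $\psi$ already has the form (\ref{form}). Write $G_k$ for the graph of the pair of $\psi_k$. An \emph{$xx$ list} is a class of the equivalence relation that facing generates on the $x$ variables alone.

\begin{defi}
For $k\geq1$, the split $\psi_k$ is \emph{blocked} if $z_k$ is a $y$ variable and one of the following holds in $\psi_k$:
\begin{description}
\item[Direct case] $z_k$ faces itself.
\item[Indirect case] Some $xx$ list, all of whose members are bound in the scope of $\exists z_k$, has one member facing an occurrence of $z_k$ in $L_1$ and another facing an occurrence of $z_k$ in $L_2$.
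\end{description}
Let $m$ be the greatest $k$ such that $\psi_k$ is blocked, or $0$ if there is none. The \emph{$\exists$M-optimized} formula $\psi''$ is $\psi_m$ without its vacuous quantifiers.
\end{defi}

This is the formula $\psi''$ of \cite{Lampert}, section 7: quantifiers are driven inward until the direct or the indirect case is met. Its graph is $G_m$.

\begin{thm}\label{level}
$\psi$ is contradictory iff $G_m$ is acyclic. The formulae $\psi_n,\ldots,\psi_m$ are all sat-equivalent.
\end{thm}

\begin{proof}
If $G_m$ is acyclic, then $\psi_m$ is contradictory by Theorem \ref{unify}, and so are $\psi_{m+1},\ldots,\psi_n$. As $\psi$ implies all of these, it remains to show that $G_m$ is acyclic if $\psi$ is contradictory. By Theorem \ref{fork}, there is then a least $k$ such that $G_k$ is acyclic. I show that $k=m$.

Suppose $k<m$. Then $\psi_m$ is blocked. In $\psi_k$, the $y$ variables $z_m$ and $z'_m$ therefore face each other or are joined by the $xx$ list, which further splitting does not affect. This gives a cycle in $G_k$, which is impossible.

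Suppose $k>m$, and put $z=z_k$. Identifying $z'$ with $z$ maps each arrow of $G_{k-1}$ to an arrow of $G_k$, except for arrows between $z$ and $z'$. Since $G_{k-1}$ has a cycle and $G_k$ has none, such an arrow exists. So $z$ is a $y$ variable, and a sequence of facing variables joins $z$ to $z'$ in $\psi_{k-1}$. Take a shortest one.

In $G_k$, no other member of the class of $z$ has an arrow to $z$. Hence none is a $y$ variable or one of $z_1,\ldots,z_{k-1}$. They are thus $x$ variables bound in the scope of $\exists z$, each occurring in only one literal. If the sequence has no inner members, $\psi_k$ falls under the direct case. Otherwise its inner members lie in one $xx$ list within that class, the first occurring in $L_2$ and the last in $L_1$, and $\psi_k$ falls under the indirect case. Either way $\psi_k$ is blocked, contrary to $k>m$.
\end{proof}

It remains to express acyclicity in Lampert's terms (\cite{Lampert}, sections 2, 9 and 10). A pair is \emph{connected} if no two different $y$ variables face each other. The \emph{substitution list} $\sigma$ of $\psi''$ assigns to each $x$ variable the $y$ variables that face a member of its $xx$ list, or $y_0$ if there are none. A prenex form of $\psi''$ is \emph{optimal} if each $x$ variable is bound to the right of the $y$ variables assigned to it, with $\exists y_0$ counted as leftmost.

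The \emph{optimized} prenex forms arise by pulling the quantifiers out of the two conjuncts one at a time. An available $\exists$ is taken at once. If a conjunct has only universal quantifiers left, they are taken last. Ties are broken in a fixed way, and in the remaining case both choices are tried.

\begin{cor}[\cite{Lampert}, Theorem 11.1]
If the pair of $\psi$ is connected, then $\psi$ is satisfiable iff at least one of the following holds:
\begin{description}
\item[C1] $\sigma$ assigns more than one $y$ variable to some $x$ variable.
\item[C2] No optimized prenex form of $\psi''$ is optimal.
\end{description}
\end{cor}

\begin{proof}
The pair of $\psi''$ is still connected, because no quantifier is split in the direct case. A shortest sequence of facing variables between different $y$ variables therefore runs through an $xx$ list. So C1 holds iff some class contains two $y$ variables, in which case $G_m$ has a cycle.

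If C1 fails, the class arrows are exactly the requirements $y\to x$ imposed by $\sigma$, apart from the trivial ones for $y_0$. As in the proof of Theorem \ref{unify}, PN then yields an optimal prenex form iff $G_m$ is acyclic. Advancing an available $\exists$, or postponing the final universal quantifiers of a conjunct, preserves optimality. Hence such a form exists iff an optimized one is optimal.

Thus $G_m$ has a cycle iff C1 or C2 holds, and Theorem \ref{level} applies.
\end{proof}

\section{Outlook}

The absence of $\vee$ ensures that one pair of literals closes the whole tableau. With $\vee$ in the scope of universal quantifiers, different branches may need different pairs, and the argument no longer bounds the number of forks. Lampert's questions about the search for proofs with few applications of $\wedge$I in larger fragments (\cite{Lampert}, section 14) are therefore not addressed here.

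\end{document}
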